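# Exact Black-Box Extension of Stratified Particles: Half a Moment for Each Particle Discarded

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interacting sequential Monte Carlo (SMC) samplers (Jasra et al. 2008) begin on strata of the state space and are later extended to the whole of it by importance weighting. We ask whether the extension can be made exact. One is given $m$ independent particles, each drawn from the target restricted to a stratum, and must return $\ell\leqslant m$ independent, unweighted draws from the target itself. One may simulate a reversible, uniformly ergodic Markov kernel and observe which strata contain each point. A bound on the mixing time and a lower bound on the stratum probabilities are known, but densities and the probabilities themselves are not. We construct an exact scheme whose number of kernel calls has finite moments of all orders below $(m-\ell+1)/2$. We prove that every scheme which is exact under these assumptions has an infinite moment of order $(m-\ell+1)/2$, even for some kernels that mix in one step. Thus a finite mean cost can be guaranteed if and only if at least two particles are discarded. When the strata coincide, we also determine the minimax mean cost up to a logarithmic factor.

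**AMS Subject Classification**: Primary 65C05; Secondary 60J22, 60G40

Key words: Sequential Monte Carlo, Stratification, Perfect simulation, Bernoulli factory, Trans-dimensional simulation

Short Title: Exact Extension of Stratified Particles.

## 1 Introduction

A probability measure $\pi$ on a union of spaces of different dimensions is often much easier to sample within one model than across models. The obstacle is that the model probabilities are unknown. Reversible jump Markov chain Monte Carlo (MCMC) (Green 1995) avoids computing them, but it is correct only in the limit of a long run.

Jasra et al. (2008) run $m$ SMC samplers (Del Moral et al. 2006) on different strata, enlarge the strata until each is the whole space, and join the particles into $m$-tuples with target $\pi^{\otimes m}$. They identify the enlargement as a difficulty (their Section 2.4), and handle it with forward and backward kernels that rarely change the dimension. The resulting particles are weighted, and are correctly distributed only as their number grows.

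This raises a basic question. Suppose that the stratified samplers have worked perfectly. Can their particles be turned into exact, independent draws from $\pi$, using only the MCMC kernel? If so, how many must be given up?

Several lines of work come close. Extra head schemes (Liggett 2002; Holroyd & Peres 2005) use a random shift to pass between a stationary sequence and the same sequence conditioned on an event at the origin. For independent sequences, Liggett showed that the shift has an infinite moment of order $1/2$. Those rules use the probability of the event, which is the unknown in our problem, and the lower bound concerns the law of the whole sequence. Exact samplers for an unknown chain (Asmussen et al. 1992; Lovász & Winkler 1995; Propp & Wilson 1998) rely on recognizing states or regenerations. Flegal & Herbei (2012) and Lee et al. (2014) combine Bernoulli factories with a minorization condition or an atom. Göbel et al. (2024) convert rapid mixing into perfect sampling on finite spaces, by occasionally computing the law of the chain. Fotakis et al. (2022) sample a finite distribution exactly from an unbounded number of conditional draws. We know of no result for a fixed number of conditional draws on a general space.

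We answer the question for reversible kernels with a known mixing time bound, used as black boxes, and strata with a known lower bound on their probabilities. An exact extension always exists. If $\ell$ of the $m$ particles are kept, then

$$\text{a finite } r\text{th moment of the cost can be guaranteed}\iff r<\frac{m-\ell+1}{2}.$$

In particular, the target $\pi^{\otimes m}$ can be reached, but not at finite mean cost. A single exact draw at finite mean cost takes three particles, and a thousand such draws take a thousand and two.

Section 2 defines the problem and the scheme. Section 3 contains the matching moment bounds, the bounds on the mean cost, and two results on better informed schemes. Section 4 treats a nested sequence of strata, and Section 5 lists what is left open. All proofs are in the Appendix.

### 1.1 Notation

We write $[m]=\{1,\dots,m\}$, fix $1\leqslant\ell\leqslant m$, and put $d=m-\ell+1$. For a Markov kernel $K$, let $\delta(K)=\sup_{x,y,A}|K(x,A)-K(y,A)|$. This coefficient is submultiplicative, and $\mathrm{osc}(Kf)\leqslant\delta(K)\,\mathrm{osc}(f)$, where $\mathrm{osc}(f)=\sup f-\inf f$. The $j$th elementary symmetric polynomial is $\mathsf e_j$. A *sign* is a random variable with values in $\{-1,1\}$. Constants $C,C_r,\dots$ depend only on their subscripts and may change between occurrences.

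## 2 Proposed Methodology

### 2.1 The Extension Problem

An *instance* consists of a probability space $(T,\mathcal T,\pi)$, a Markov kernel $K$, strata $T_1,\dots,T_m\in\mathcal T$ and an arbitrary point $z\in T$. The strata may be disjoint, overlapping or equal. For an integer $\tau\geqslant1$ and $\beta\in(0,1)$, let $\mathcal I(\tau,\beta)$ be the class of instances such that:

- (A1) $K$ is $\pi$-reversible;
- (A2) $\delta(K^\tau)\leqslant1/2$;
- (A3) $\pi(T_i)\geqslant\beta$ for all $i$.

A *scheme* knows $m,\ell,\tau$ and $\beta$. It starts with $X_0=z$ and independent particles $X_i\sim\pi(\cdot\,|T_i)$, $i\in[m]$. At its $n$th *call* it chooses an earlier index $v$ and obtains $X_{m+n}\sim K(X_v,\cdot)$. After $\sigma$ calls it stops and returns $\ell$ of its points, $X_{o_1},\dots,X_{o_\ell}$.

All decisions are based on auxiliary randomness and on the *labels* $(\mathbb I_{T_i}(X_v))_{i\in[m]}$ of the points obtained so far. The scheme is *exact* on an instance if its cost $\sigma$ is almost surely finite and its output has law $\pi^{\otimes\ell}$.

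### 2.2 The Correction Move

Our scheme is a burn-in followed by one accept/reject move on the whole tuple. It is summarized in Algorithm 2.1, after the references. Set

$$P=K^\tau,\qquad n_0=\lceil\log_2(512m/\beta)\rceil,\qquad \epsilon_n=\frac{2^{-n}}{128m},\qquad g_{i,n}=P^{n_0+n}\mathbb I_{T_i},$$

$$c_{i,n}=\frac{g_{i,n}(z)}{g_{i,0}(z)},\qquad u_{i,n}(x)=\frac{g_{i,n}(x)-g_{i,n}(z)}{g_{i,0}(z)}.$$

First move each particle by $P^{n_0}$. By (A1), the resulting tuple $x_{1:m}$ has density, with respect to $\pi^{\otimes m}$, proportional to

$$F(x_{1:m})=\prod_{i=1}^m\big(1+u_{i,0}(x_i)\big).$$

From now on $u_{j,n}$ is evaluated at $x_j$. For $n\geqslant0$, $i\in[m]$ and $B\subseteq[m]\setminus\{i\}$, define

$$V_{n,i,B}=\prod_{j\in B}u_{j,n(j)}\prod_{j\notin B\cup\{i\}}c_{j,n(j)},\qquad n(j)=\begin{cases}n+1&j<i\\ n&j\geqslant i.\end{cases}\tag{2.1}$$

We use two kinds of move. The kernel $P_i$ applies $P$ to coordinate $i$. For $|B|\leqslant m-\ell$, the move $\Pi_B$ exchanges the coordinates in $B\cap[\ell]$ with the same number of coordinates in $\{\ell+1,\dots,m\}\setminus B$, according to a fixed pairing. It therefore carries $B$ into the coordinates that will be discarded.

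Each index $\alpha$ in the following table has a function $H_\alpha$, a move $M_\alpha$, a level $n$ and an order $k$.

| Type | Index $\alpha$ | $H_\alpha$ | $M_\alpha$ | Level | Order |
|---|---|---|---|---|---|
| I | $B\subseteq[m]$, $1\leqslant\lvert B\rvert\leqslant d-1$ | $\prod_{j\in B}u_{j,0}$ | $\Pi_B$ | $0$ | $\lvert B\rvert$ |
| II | $(n,i,B)$, $\lvert B\rvert=d-1$ | $(c_{i,n+1}-c_{i,n})V_{n,i,B}$ | $\Pi_B$ | $n$ | $d$ |
| III | $(n,i,B)$, $\lvert B\rvert\geqslant d-1$ | $u_{i,n}V_{n,i,B}$ | $P_i$ | $n$ | $\lvert B\rvert+1$ |

The scheme selects $\alpha$ with probability $\rho_\alpha$, and then performs $M_\alpha$ with probability $A_\alpha(x_{1:m})$, where

$$\rho_\alpha=5(4\epsilon_n)^k,\qquad A_\alpha=\frac{\rho_\alpha+2H_\alpha}{2\rho_\alpha F}.\tag{2.2}$$

With probability $1-\sum_\alpha\rho_\alpha$ no index is selected. The first $\ell$ coordinates are returned.

### 2.3 Notes on the Algorithm

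*Accepting a Move.* The number $A_\alpha$ is never computed. Running the chain from $x$ and reading the final label tosses a coin with success probability $g_{i,n}(x)$. The Appendix turns such coins into an $A_\alpha$-coin by a Bernoulli factory (Keane & O'Brien 1994; Nacu & Peres 2005).

*The Discarded Particles.* An error term that involves at most $m-\ell$ coordinates can be moved onto the discarded particles. Every remaining term is a product of at least $d$ small factors. Level $n$ is therefore selected with probability of order $2^{-nd}$, while its cost is roughly $4^n$. This accounts for the exponent $d/2$.

*Earlier Ideas.* The random choice of a term in a telescoping series is borrowed from unbiased estimation (Glynn & Rhee 2014). When $m=1$, the mass moved by $P$ solves a Poisson equation, as do the exit frequencies of a stopping rule (Lovász & Winkler 1998).

## 3 Theoretical Analysis

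### 3.1 Exactness and Moment Bounds

Put $\Lambda=\tau m^2\beta^{-1}\log(2m/\beta)$.

**Theorem 3.1.** *Algorithm 2.1 can be implemented as a scheme. It is exact on $\mathcal I(\tau,\beta)$, and on every instance in this class*

$$\mathbb E[\sigma^r]\leqslant C_{r,d}\,\Lambda^r,\qquad 0<r<d/2.$$

*Remark.* The bound does not involve the size or dimension of $T$. No atom or transition density is required.

### 3.2 The Critical Moment

The converse does not depend on how the strata are arranged. A *pattern* is a finite set $Y$ with non-empty proper subsets $Y_1,\dots,Y_m$. An instance *has this pattern* if $T_i=y^{-1}(Y_i)$ for all $i$, for some measurable $y:T\to Y$. Equal strata and partitions are examples. A strictly positive probability $q$ on $Y$ defines the *independent instance* $T=Y$, $T_i=Y_i$, $\pi=q$, $K(x,\cdot)=q$, with any $z\in Y$.

**Theorem 3.2.** *Fix a pattern, and consider a scheme which is exact on all finite instances of that pattern in $\mathcal I(\tau,\beta)$. For Lebesgue almost every $q$ with $\min_iq(Y_i)>\beta$, its cost on the independent instance satisfies*

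$$\mathbb E[\sigma^{d/2}]=\infty.$$

*The exceptional set does not depend on the scheme, and it is empty if $Y_1=\dots=Y_m$.*

*Remark.* On the independent instance every call already produces an exact draw. The cost arises because the scheme must also be exact on nearby instances. Theorems 3.1 and 3.2 together give the equivalence stated in Section 1, including its endpoint.

### 3.3 Mean Cost

Now let all particles come from one sampler, so that $T_1=\dots=T_m$. Among schemes which are exact on all such instances in $\mathcal I(\tau,\beta)$, let $\sigma^*$ be the infimum of the worst-case value of $\mathbb E[\sigma]$.

**Theorem 3.3.** *Let $\beta\leqslant1/2$. If $m-\ell\leqslant1$, then $\sigma^*=\infty$. If $m-\ell\geqslant2$, then*

$$\frac14\,\frac{\tau}{\beta}\,\frac{\ell m}{m-\ell}\;\leqslant\;\sigma^*\;\leqslant\;C\,\frac{\tau}{\beta}\,\frac{\ell m}{m-\ell}\,\log\frac{m}{\beta(m-\ell)}.$$

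*Remark.* If a fraction $\varepsilon\geqslant2/m$ of the population is discarded, each retained particle costs $\tau/(\beta\varepsilon)$ calls, up to the logarithm. The lower bound in the display uses only instances with $\pi(T_1)=\beta$, so it persists when the stratum probability is known.

### 3.4 Better Informed Schemes

When $\ell<m$, the heavy tail is due to ignorance of the stratum probabilities.

**Proposition 3.4.** *If $\ell<m$ and the scheme is also given $\pi(T_1),\dots,\pi(T_m)$, then it can be exact on $\mathcal I(\tau,\beta)$ with $\mathbb E[\sigma^r]\leqslant C_r\Lambda^r$ for every $r>0$.*

In contrast, seeing the points themselves does not help in the worst case.

**Proposition 3.5.** *Fix a pattern and $r>0$. Suppose that a scheme may also read the values $X_v$. Suppose that it is exact, with $\mathbb E[\sigma^r]\leqslant\Gamma<\infty$, on all instances of that pattern in $\mathcal I(\tau,\beta)$ for which $T$ is a finite subset of $[0,1]$. Then some scheme that reads only labels is exact, with $\mathbb E[\sigma^r]\leqslant\Gamma$, on all finite instances of that pattern in $\mathcal I(\tau,\beta)$.*

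*Remark.* Our lower bounds use only finite instances. As statements about worst-case cost, they therefore extend to schemes that read the points.

## 4 Example: Nested Model Spaces

Let $T=\bigcup_k\{k\}\times\Theta_k$. As in Jasra et al. (2008), restrict the model index $k$ to growing ranges, which gives $T^{(0)}\subseteq\dots\subseteq T^{(t)}=T$. Labels are then functions of $k$ alone.

Assume that $\pi(T^{(n-1)})\geqslant\beta\pi(T^{(n)})$ for each $n$. Assume also that on each $T^{(n)}$ we have a kernel satisfying (A1) and (A2) for $\pi(\cdot\,|T^{(n)})$. Start with $N+2t$ independent draws from $\pi(\cdot\,|T^{(0)})$ and a fixed $z\in T^{(0)}$. At each enlargement, apply Algorithm 2.1 and discard two particles.

By Theorem 3.1 and induction, the population at time $n$ has law exactly $\pi(\cdot\,|T^{(n)})^{\otimes(N+2t-2n)}$. The total variation distance studied in propagation of chaos is thus zero for every block size. The population size is deterministic, and the mean number of calls is at most

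$$C\,t\,\tau\beta^{-1}(N+2t)^2\log\big(2(N+2t)/\beta\big).$$

This is polynomial in $t$, although the initial stratum may have probability $\beta^t$.

## 5 Discussion

Under (A1)-(A3), the space can be extended with no weights and no error. In the black-box model, each discarded particle raises the critical moment of the cost by exactly one half.

The results concern exactness and do not accelerate mixing, since (A2) refers to the enlarged space. The inputs are assumed to be exact, and the constants are far from practical. The lower bounds do not cover methods that evaluate the densities of $\pi$ or $K$.

We have not decided whether the logarithm in Theorem 3.3 is necessary. It would also be useful to know what survives when (A2) is replaced by a drift condition, and when only some of the model probabilities are known.

## A Proofs

We use two published results.

**(NP)** If $f:I\to(0,1)$ is real analytic on a closed interval $I\subset(0,1)$, then an $f(p)$-coin can be simulated from a $p$-coin with unknown $p\in I$. The number of tosses has an exponential tail, uniformly in $p$ (Nacu & Peres 2005, Theorem 2 and Proposition 21).

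**(BDG)** A real or complex martingale $S$ with $S_0=0$ satisfies $\mathbb E\sup_n|S_n|^k\leqslant C_k\,\mathbb E(\sum_n|S_n-S_{n-1}|^2)^{k/2}$ for $k\geqslant1$ (Burkholder et al. 1972).

We also need a bound for random sums. Suppose that a random number $J$ of tasks are performed in turn, and that each task is decided upon before it starts. Suppose that, given the past, the cost of each has $r$th moment at most $c^r$, where $r\geqslant1$. Minkowski's inequality gives

$$\|\text{total cost}\|_{\mathbb L_r}\leqslant c\sum_{j\geqslant1}\mathbb P(J\geqslant j)^{1/r}.\tag{A.1}$$

**Lemma A.1.** *Let $L\geqslant1$ be an integer. Consider coins with unknown success probabilities $g,g'\geqslant\beta/2$ such that $\xi=(L/2)\log(g/g')\in[-1/2,1/2]$. There is a rule, depending only on $L$, which returns a sign with mean $\xi$. For each $r\geqslant1$, its number of tosses has $\mathbb L_r$ norm at most $C_rL^2/\beta$.*

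*Proof.* Start a walk at $0$. At each step toss one of the two coins, chosen with equal probabilities. Move up if the first coin succeeds, down if the second succeeds, and otherwise stay. Stop at $\pm L$. By the gambler's ruin formula, the sign of the endpoint has mean $(g^L-g'^L)/(g^L+g'^L)=\tanh\xi$.

Put $b=(g-g')/(g+g')$. By Wald's identity, the mean number of non-zero steps needed to travel a distance $k$ is $k\tanh(k\,\mathrm{artanh}\,b)/b\leqslant k^2$; it equals $k^2$ if $b=0$. A step is non-zero with probability at least $\beta/2$. Taking $k=2L$, the mean remaining duration from any position is at most $8L^2/\beta$. By the Markov property, the duration has an exponential tail on the scale $L^2/\beta$.

Apply (NP) to independent copies of this sign, with $f(p)=\frac12(1+\mathrm{artanh}(2p-1))$ on the interval $|2p-1|\leqslant\tanh(1/2)$. The output is a sign with mean $\xi$, and (A.1) bounds its cost. □

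*Proof of Theorem 3.1.*

*Selection probabilities.* Put $t_n=4m\epsilon_n=2^{-n}/32$. The indices of type I have total probability at most $5(e^{t_0}-1)<0.16$. There are $k\binom mk\leqslant m^k/(k-1)!$ pairs $(i,B)$ with $i\notin B$ and $|B|=k-1$. Hence the indices of types II and III at level $n$ have total probability at most

$$10\sum_{k\geqslant d}\frac{t_n^k}{(k-1)!}\leqslant10\,t_n^de^{t_n}\leqslant11\,t_n^d.\tag{A.2}$$

It follows that $\sum_\alpha\rho_\alpha<0.16+11/16<1$.

*The acceptance coin.* By (A2), $\mathrm{osc}(g_{i,n})\leqslant2^{-n_0-n}\leqslant\beta\epsilon_n/4$. The interval $[\inf g_{i,n},\sup g_{i,n}]$ contains $\pi(T_i)\geqslant\beta$ and all values of $g_{i,n+1}$. Its points are therefore at least $\beta/2$, and both

$$\xi_{i,n}=\frac1{\epsilon_n}\log\frac{g_{i,n}(x_i)}{g_{i,n}(z)}\qquad\text{and}\qquad\zeta_{i,n}=\frac1{\epsilon_n}\log\frac{g_{i,n+1}(z)}{g_{i,n}(z)}$$

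lie in $[-1/2,1/2]$. Lemma A.1 with $L=2/\epsilon_n$ provides signs with these means. Each toss takes at most $\tau(n_0+n+1)$ calls. So, uniformly in $x_{1:m}$, the cost of one sign has $\mathbb L_r$ norm at most

$$C_r\Lambda4^n(n+1).\tag{A.3}$$

For a power series $f=\sum_\gamma b_\gamma w^\gamma$ in finitely many of the variables $\xi_{i,n},\zeta_{i,n}$, define the submultiplicative norm $\|f\|_*=\sum_\gamma|b_\gamma|2^{|\gamma|}$. If $\|f\|_*\leqslant1$, a sign with mean $f$ is obtained as follows. Choose $\gamma$ with probability $|b_\gamma|$, and multiply $\mathrm{sgn}(b_\gamma)$ by $|\gamma|$ independent signs, one for each factor of $w^\gamma$. With the remaining probability return a fair sign. The probability that at least $j\geqslant1$ signs are needed is at most $2^{-j}$.

We have

$$c_{i,n}=\exp\Big(\sum_{j<n}\epsilon_j\zeta_{i,j}\Big),\qquad \frac1F=\exp\Big(-\epsilon_0\sum_i\xi_{i,0}\Big),$$

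$$u_{i,n}=c_{i,n}(e^{\epsilon_n\xi_{i,n}}-1),\qquad c_{i,n+1}-c_{i,n}=c_{i,n}(e^{\epsilon_n\zeta_{i,n}}-1).$$

Here $\|c_{i,n}\|_*\leqslant e^{1/(32m)}$, and each bracket in the second line has norm $e^{2\epsilon_n}-1\leqslant4\epsilon_n$. For an index of level $n$ and order $k$, this gives

$$\|H_\alpha\|_*\leqslant e^{1/32}(4\epsilon_n)^k\leqslant\rho_\alpha/4.\tag{A.4}$$

Since $2A_\alpha-1=(1/F-1)+2H_\alpha/(\rho_\alpha F)$, we obtain

$$\|2A_\alpha-1\|_*\leqslant e^{1/64}-1+\tfrac12e^{1/64}<1.$$

The coefficients of this series do not depend on the instance. Thus $A_\alpha\in[0,1]$, and a scheme can toss an $A_\alpha$-coin.

*Exactness.* Each $M_\alpha$ is $\pi^{\otimes m}$-reversible, so it sends a measure with density $f$ to the measure with density $M_\alpha f$. The mass moved by $M_\alpha$ has density $\rho_\alpha A_\alpha F=\rho_\alpha/2+H_\alpha$. After the correction, the unnormalized density is therefore

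$$G=F-\sum_\alpha(\mathrm{Id}-M_\alpha)H_\alpha.\tag{A.5}$$

The series converges absolutely and uniformly by (A.4).

For $n\geqslant0$ and $1\leqslant i\leqslant m+1$, with $n(j)$ as in (2.1), let

$$R_{n,i}=\sum_{B\subseteq[m],\,|B|\geqslant d}\ \prod_{j\in B}u_{j,n(j)}\prod_{j\notin B}c_{j,n(j)}.$$

Then $R_{n,m+1}=R_{n+1,1}$, and $R_{n,1}\to0$ uniformly because $d\geqslant1$. Since $c_{j,0}=1$, expanding the product gives $F=1+\sum_{\mathrm I}H_\alpha+R_{0,1}$.

Fix $n$ and $i\in[m]$. Let $V^{\geqslant}$ and $V^=$ be the sums of $V_{n,i,B}$ over $|B|\geqslant d-1$ and over $|B|=d-1$. Neither depends on $x_i$. Separating the sets that contain $i$ gives

$$R_{n,i}=(c_{i,n}+u_{i,n})V^{\geqslant}-c_{i,n}V^=,$$

$$R_{n,i+1}=(c_{i,n+1}+u_{i,n+1})V^{\geqslant}-c_{i,n+1}V^=.$$

As $c_{i,n+1}+u_{i,n+1}=P(c_{i,n}+u_{i,n})$, it follows that

$$R_{n,i}-R_{n,i+1}=(\mathrm{Id}-P_i)(u_{i,n}V^{\geqslant})+(c_{i,n+1}-c_{i,n})V^=.$$

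Summing over $i$ and $n$ yields

$$F=1+\sum_{\mathrm{I,II}}H_\alpha+\sum_{\mathrm{III}}(\mathrm{Id}-M_\alpha)H_\alpha.$$

By (A.5), $G=1+\sum_{\mathrm{I,II}}M_\alpha H_\alpha$. For these two types $H_\alpha$ depends only on the coordinates in $B$, so $M_\alpha H_\alpha$ depends only on $x_{\ell+1:m}$. Hence $G$ does not depend on $x_{1:\ell}$, and the output has law $\pi^{\otimes\ell}$.

*Cost.* The burn-in and the move itself take at most $C\Lambda$ calls. An index of level $n$ involves only variables of level at most $n+1$. By (A.1) and (A.3), the conditional $r$th moment of $\sigma$ given such an index is at most $C_r(\Lambda4^n(n+1))^r$. This holds for $r\geqslant1$, and then for all $r>0$ by Jensen's inequality. By (A.2),

$$\mathbb E[\sigma^r]\leqslant C_r\Lambda^r\Big(1+\sum_{n\geqslant0}2^{-nd}4^{nr}(n+1)^r\Big),$$

and the series converges when $r<d/2$. □

*A family of perturbations.* The lower bounds use the following instances. Fix a pattern, a strictly positive $q$, and $s:Y\to\mathbb R$ with $q(s)=0$. Let $s_i=q(s\mathbb I_{Y_i})/q(Y_i)$. On a finite set $E$, take a probability $\nu$, a $\nu$-reversible kernel $Q$ and a function $\psi$. For small real $\theta$, put $T=E\times Y$, $T_i=E\times Y_i$ and

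$$\pi_\theta(h,y)=\nu(h)q(y)\big(1+\theta\psi(h)s(y)\big),$$

$$K_\theta\big((h,y),(h',y')\big)=Q(h,h')q(y')\big(1+\theta\psi(h')s(y')\big).$$

The kernel $K_\theta$ is $\pi_\theta$-reversible and $\delta(K_\theta)\leqslant\delta(Q)$. The $h$-marginal of $\pi_\theta$ is $\nu$, and $\pi_\theta(T_i)=q(Y_i)(1+\theta\nu(\psi)s_i)$.

Take $z=(h_0,y_0)$, with $y_0$ fixed and $h_0\sim\nu$ independent of the particles. Let $\mathbb P_\theta$ be the resulting law. Write $X_v=(h_v,y_v)$, $\chi_v=\psi(h_v)s(y_v)$ and $o_0=0$.

The next lemma converts moments of the cost into derivatives in $\theta$. Nacu & Peres (2005, Proposition 22) have a related result for coins.

**Lemma A.2.** *Suppose that a scheme is exact on these instances for all small $\theta$ and all $h_0$, and that $\mathbb E_0[\sigma^{k/2}]<\infty$ for an integer $k\geqslant1$. For functions $\phi_0,\dots,\phi_\ell$ on $E$, put $\Phi=\prod_{a=0}^\ell\phi_a(h_{o_a})$. Then*

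$$\mathbb E_0\big[\Phi\,\mathsf e_k(\chi_1,\dots,\chi_{m+\sigma})\big]=\nu(\psi)^k\,\mathsf e_k(s_1,\dots,s_m)\prod_{a=0}^\ell\nu(\phi_a).$$

*Proof.* Let $Z_n(\theta)=\prod_{v=1}^{m+n}(1+\theta\chi_v)$ and $D(\theta)=\prod_i(1+\theta\nu(\psi)s_i)$. Up to call $n$, the likelihood ratio of $\mathbb P_\theta$ to $\mathbb P_0$ is $Z_n(\theta)/D(\theta)$. By exactness, $h_{o_0},\dots,h_{o_\ell}$ are independent with law $\nu$ under $\mathbb P_\theta$. Hence

$$\mathbb E_0[\Phi Z_\sigma(\theta)]=D(\theta)\prod_a\nu(\phi_a).\tag{A.6}$$

Write $\mathsf e_j=\mathsf e_j(\chi_1,\dots,\chi_{m+\sigma})$. It suffices to show that $\mathsf e_0,\dots,\mathsf e_k$ are integrable and that

$$\mathbb E_0\Big|Z_\sigma(\theta)-\sum_{j\leqslant k}\mathsf e_j\theta^j\Big|=o(|\theta|^k),\tag{A.7}$$

since we may then compare coefficients of $\theta^k$ in (A.6).

Define

$$U_n=1+\max_{0\leqslant j\leqslant n}\Big|\sum_{v=1}^{m+j}\chi_v\Big|+\Big(\sum_{v=1}^{m+n}\chi_v^2\Big)^{1/2},\qquad U=U_\sigma.$$

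Under $\mathbb P_0$, the $\chi_v$ with $v>m$ are bounded martingale differences. So $\mathbb E_0[U^k]<\infty$ by (BDG).

For complex $w$ we have $|1+w|\leqslant\exp(\mathrm{Re}\,w+|w|^2/2)$. Thus $|Z_n(\theta)|\leqslant e^4$ for all complex $\theta$ with $|\theta|U_n\leqslant2$. Cauchy's estimate gives $|\mathsf e_j|\leqslant e^4(U/2)^j$, which proves integrability.

On $\{|\theta|U\leqslant1\}$, the difference in (A.7) is at most $e^4(|\theta|U)^{k+1}$. On $\{|\theta|U>1\}$, the sum over $j\leqslant k$ is at most $2e^4(|\theta|U)^k$ in modulus. Both contributions are $o(|\theta|^k)$ by dominated convergence.

It remains to bound $Z_\sigma$ on $\{|\theta|U>1\}$. This event is $\{\kappa\leqslant\sigma\}$, where $\kappa$ is the first $n$ with $|\theta|U_n>1$. The initial value and the increments of $U_n$ are bounded, so $|\theta|U_\kappa\leqslant2$ for small $\theta$. Consequently

$$\mathbb E_0[Z_\sigma;\kappa\leqslant\sigma]=D(\theta)\,\mathbb P_\theta(\kappa\leqslant\sigma)=\mathbb E_0[Z_\kappa;\kappa\leqslant\sigma]\leqslant e^4\,\mathbb P_0(|\theta|U>1)=o(|\theta|^k).$$

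This proves (A.7). □

*The forest of calls.* Join each new index to the index from which it was generated. This gives a forest of $m+1$ trees, rooted at $0,\dots,m$. Let $\Delta_\lambda(u,v)=\lambda^{\mathrm{dist}(u,v)}$ if $u$ and $v$ lie in the same tree, and $\Delta_\lambda(u,v)=0$ otherwise.

By the *run* we mean the forest, the values $y_v$ and the output indices. Under $\mathbb P_0$, the run has the same law as on the independent instance. Given the run, $(h_v)$ is a $Q$-chain indexed by the forest, with independent roots of law $\nu$.

*Proof of Theorem 3.2.*

*Choice of $s$.* Each $Y_i$ is non-empty and proper, so there is a signed measure $\mu$ on $Y$ with $\mu(Y)=0$ and $\mu(Y_i)\neq0$ for all $i$. Put $s(y)=\mu(y)/q(y)$, so that $s_i=\mu(Y_i)/q(Y_i)$.

The quantity $\mathsf e_d(s_1,\dots,s_m)\prod_iq(Y_i)$ is the coefficient of $\theta^d$ in $\prod_i(q+\theta\mu)(Y_i)$. It is a polynomial in $q$, and its $(m-d)$th derivative in the direction $\mu$ is $(m!/d!)\prod_i\mu(Y_i)\neq0$. Hence

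$$\mathsf e_d(s_1,\dots,s_m)\neq0\tag{A.8}$$

for almost every $q$ in the simplex. If the $Y_i$ coincide, (A.8) holds for every $q$. Fix a $q$ satisfying (A.8) and $\min_iq(Y_i)>\beta$. Suppose, for a contradiction, that $\mathbb E_0[\sigma^{d/2}]<\infty$.

*A hidden tournament.* Let $E$ be the set of arrays $h=(h^{ab})$, indexed by distinct $a,b\in\{0,\dots,m+1\}$, with $h^{ab}=-h^{ba}\in\{-1,1\}$. Let $\nu$ be uniform and put

$$\phi_a(h)=\prod_{b\neq a}(1+h^{ab}).$$

Then $\nu(\phi_a)=1$, and $\phi_a\phi_b=0$ for $a\neq b$.

For $\lambda\in[0,1]$, let $Q_\lambda$ act independently on the entries with $a<b$. It keeps each with probability $\lambda$ and otherwise redraws it uniformly. Then $\delta(Q_\lambda)\leqslant\binom{m+2}2\lambda$. For $\lambda\leqslant\lambda_0=(m+2)^{-2}$ and small $\theta$, the perturbed instances therefore belong to $\mathcal I(\tau,\beta)$.

There are exactly $d$ indices $a>\ell$. Apply Lemma A.2 with $k=d$ and $\psi=\sum_{a>\ell}\omega_a\phi_a$, where $\omega\in\{-1,1\}^d$. Multiply by $\prod_a\omega_a$ and average over $\omega$. Only terms containing each $\omega_a$ exactly once survive. On the right, $\nu(\psi)^d$ becomes $d!$. On the left, $\mathsf e_d(\chi_1,\dots,\chi_{m+\sigma})$ becomes the sum of $\prod_{a>\ell}s(y_{v_a})\phi_a(h_{v_a})$ over distinct vertices $v_a\in[m+\sigma]$. Distinctness can be dropped because $\phi_a\phi_b=0$. Thus

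$$\mathbb E_0\Big[\Phi\prod_{a>\ell}S^a_\sigma\Big]=d!\,\mathsf e_d(s_1,\dots,s_m)\qquad(0\leqslant\lambda\leqslant\lambda_0),\tag{A.9}$$

where $S_n^a=\sum_{v=1}^{m+n}s(y_v)\phi_a(h_v)$.

Given the run, the fields $(h_v^{ab})_v$ with $a<b$ are independent and satisfy

$$\mathbb E_0[h_v^{ab}\,|\,\text{run}]=0,\qquad\mathbb E_0[h_u^{ab}h_v^{ab}\,|\,\text{run}]=\Delta_\lambda(u,v).\tag{A.10}$$

For any vertices $v_0,\dots,v_{m+1}$ we have $\prod_a\phi_a(h_{v_a})=\prod_{a<b}(1+h^{ab}_{v_a})(1-h^{ab}_{v_b})$. Taking $v_a=o_a$ for $a\leqslant\ell$, we obtain

$$W(\lambda):=\mathbb E_0\Big[\Phi\prod_{a>\ell}S^a_\sigma\,\Big|\,\text{run}\Big]=\sum_{v_{\ell+1},\dots,v_{m+1}=1}^{m+\sigma}\ \prod_{a>\ell}s(y_{v_a})\prod_{a<b}\big(1-\Delta_\lambda(v_a,v_b)\big).\tag{A.11}$$

The right side is a polynomial in $\lambda$ determined by the run, whose law does not depend on $\lambda$. Among $m+2$ vertices in $m+1$ trees, two share a tree. Hence

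$$W(1)=0.\tag{A.12}$$

*Continuation to $\lambda=1$.* Fix $r_0\in(0,1)$. For complex $|\lambda|\leqslant r_0$, we represent $W(\lambda)$ using other fields. Take independent fair signs $\varepsilon_v^{ab}$, $a<b$, independent of the run. Set $h_v^{ab}=\varepsilon_v^{ab}$ at the roots, and elsewhere set

$$h_v^{ab}=\lambda h^{ab}_{\mathrm{parent}(v)}+\sqrt{1-\lambda^2}\,\varepsilon_v^{ab}.$$

As before, $h_v^{ba}=-h_v^{ab}$. This is a probabilistic form of the factorization of $\lambda^{\mathrm{dist}}$ on a tree due to Pytlik & Szwarc (1986). The fields are bounded by $2/(1-r_0)$ and satisfy (A.10), with no complex conjugation. So (A.11) holds for them too, with $\phi_a$ defined by the same product formula.

Use the original fields for $\lambda\in[0,1]$ and the new fields for all other $|\lambda|\leqslant r_0$. In both cases, for $v>m$, the variable $y_v$ has law $q$ and is independent of $h_v$ and of the past. Thus $S^a_{n\wedge\sigma}$ is a martingale. Moreover, $\Phi$ and all terms $s(y_v)\phi_a(h_v)$ are bounded uniformly over these $\lambda$.

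Apply Hölder's inequality, split $S^a_\sigma$ at time $j\wedge\sigma$, and apply (BDG) to the second part. For all $j\leqslant n$ we get

$$\mathbb E_0[|W(\lambda)|;\sigma>n]\leqslant c\,\Big((m+j)^d\,\mathbb P_0(\sigma>n)+\mathbb E_0\big[(\sigma-j)_+^{d/2}\big]\Big),$$

where $c$ does not depend on $\lambda$, $j$ or $n$. Let $n\to\infty$ and then $j\to\infty$. The polynomials $\mathbb E_0[W(\lambda);\sigma\leqslant n]$ therefore converge to $\mathbb E_0[W(\lambda)]$ uniformly on $[0,1]\cup\{|\lambda|\leqslant r_0\}$.

Since $r_0$ is arbitrary, $\mathbb E_0[W(\lambda)]$ is holomorphic in the open unit disc and continuous on $[0,1]$. By (A.8) and (A.9), it equals a non-zero constant on $[0,\lambda_0]$. It then equals that constant on all of $[0,1]$, which contradicts (A.12). □

*Proof of Theorem 3.3.* If $m-\ell\leqslant1$, then $d/2\leqslant1$, and Theorem 3.2 gives $\sigma^*=\infty$. Assume now that $m-\ell\geqslant2$.

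*Upper bound.* Let $b=\min\{\ell,\lfloor(m-\ell)/2\rfloor\}$. Divide the $\ell$ outputs as evenly as possible among $b$ blocks, and give each block two spare particles. This uses $\ell+2b\leqslant m$ particles, and each block has at most $4\ell/b$ of them. Theorem 3.1, with $d=3$ and $r=1$, bounds the total mean cost by

$$C\tau\beta^{-1}\,\frac{\ell^2}{b}\,\log\frac{8\ell}{b\beta}.$$

The claim follows from $\ell/b\leqslant3m/(m-\ell)$ and $\beta\leqslant1/2$.

*Lower bound for $\tau=1$.* Take $Y=\{0,1\}$, $Y_i=\{1\}$, $q(1)=\beta$ and $s(y)=y-\beta$. Let $E=\{-1,1\}$, with $\nu$ uniform and $\psi(h)=h$. Let $Q_\lambda$ keep $h$ with probability $\lambda\leqslant1/2$ and otherwise redraw it. Since $\nu(\psi)=0$, every perturbed instance has $\pi_\theta(T_i)=\beta$ and lies in $\mathcal I(1,\beta)$. We may assume that $\mathbb E_0[\sigma]<\infty$.

Exactness at $\theta=0$ and $\lambda=1/2$ gives

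$$0=\mathbb E_0[h_{o_a}h_{o_b}]=\mathbb E_0[\Delta_{1/2}(o_a,o_b)],\qquad0\leqslant a<b\leqslant\ell.$$

So the outputs almost surely lie in $\ell$ distinct trees, none of them rooted at $0$. Let $J\subseteq[m]$ be the set of their roots.

For $a\in[\ell]$, Lemma A.2 with $k=1$ and $\Phi=h_{o_a}$ gives

$$\mathbb E_0\sum_{v=1}^{m+\sigma}s(y_v)\Delta_\lambda(v,o_a)=0,\qquad0\leqslant\lambda\leqslant1/2.$$

The left side is a power series in $\lambda$ with absolutely summable coefficients. It therefore vanishes at $\lambda=1$ as well.

Let $S_i$ be the sum of $s(y_v)$ over the non-root vertices of tree $i$. Each root $i\in[m]$ has $s(y_i)=1-\beta$. Summing the identity at $\lambda=1$ over $a$ gives $\mathbb E_0\sum_{i\in J}S_i=-\ell(1-\beta)$.

The tree to which a call belongs is chosen before its label is seen. By optional stopping, $\mathbb E_0[S_i]=0$ and $\sum_i\mathbb E_0[S_i^2]\leqslant\beta(1-\beta)\mathbb E_0[\sigma]$. The Cauchy-Schwarz inequality now yields

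$$\ell(1-\beta)=\mathbb E_0\sum_{i=1}^m\Big(\frac\ell m-\mathbb I_J(i)\Big)S_i\leqslant\Big(\frac{\ell(m-\ell)}m\,\beta(1-\beta)\,\mathbb E_0[\sigma]\Big)^{1/2}.$$

Since $\beta\leqslant1/2$, we conclude that $\mathbb E_0[\sigma]\geqslant\ell m/(2\beta(m-\ell))$.

*Lower bound for $\tau\geqslant2$.* If $\delta(K)\leqslant1/2$, then $K'=(1-2/\tau)\mathrm{Id}+(2/\tau)K$ satisfies $\delta(K'^\tau)\leqslant(1-1/\tau)^\tau\leqslant1/2$. Running a scheme for $\mathcal I(\tau,\beta)$ with $K'$ thus gives a scheme for $\mathcal I(1,\beta)$. A holding step copies a point and needs no call, so the mean number of calls to $K$ is $2/\tau$ times the mean number of calls to $K'$. The previous bound completes the proof. □

*Proof of Proposition 3.4.* Put $u_i=g_{i,0}(x_i)/\pi(T_i)-1$, so that $\pi(u_i)=0$. After the burn-in, the density is $F=1+\sum_{B\neq\emptyset}H_B$, where $H_B=\prod_{j\in B}u_j$.

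Use (2.2) with these indices $B$ only, at level $0$ and order $|B|$. Let $M_B$ exchange coordinates $\max B$ and $m$. A $\pi(T_i)$-coin is available and replaces the $g_{i,0}(z)$-coin. The estimates in the proof of Theorem 3.1 then apply unchanged. As only level $0$ occurs, $\mathbb E[\sigma^r]\leqslant C_r\Lambda^r$ for all $r$.

By (A.5), the final density is $1+\sum_BM_BH_B$. Each term $M_BH_B$ has zero $\pi$-integral in $x_m$. So $x_{1:m-1}$ has law $\pi^{\otimes(m-1)}$. □

*Proof of Proposition 3.5.* Define a scheme that reads only labels as follows. It runs the given scheme, but shows it a fresh uniform number in $[0,1]$ in place of each value $X_v$. Let $\sigma'$ be its cost.

Given a finite instance, enlarge its space to $T\times[M]$. The second coordinate is uniform under the target and at the starting point, and is redrawn at every call. Rename the points of $T\times[M]$ by independent uniform numbers in $[0,1]$. Given the names and the starting point, this is almost surely an instance covered by the hypothesis.

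Until a second coordinate repeats, the names seen are fresh uniform numbers. The two runs can therefore be coupled to agree through $n$ calls, outside an event of probability at most $p=(m+n+1)^2/M$. Hence $\mathbb E[(\sigma'\wedge n)^r]\leqslant\Gamma+n^rp$. Also, the output law of the new scheme is within total variation distance $p+\Gamma n^{-r}$ of $\pi^{\otimes\ell}$. Let $M\to\infty$ and then $n\to\infty$. □

---

**Algorithm 2.1** Exact Extension of Stratified Particles.

1. (Burn-in) For $i=1,\dots,m$, draw $x_i\sim P^{n_0}(X_i,\cdot)$.
2. (Proposal) Select an index $\alpha$ with probability $\rho_\alpha$. If none is selected, go to 4.
3. (Correction) Toss a coin with success probability $A_\alpha(x_{1:m})$, using fresh runs of $K$ from $x_1,\dots,x_m$ and $z$, as in the proof of Theorem 3.1. On success, apply $M_\alpha$ to $x_{1:m}$.
4. (Output) Return $x_{1:\ell}$ and discard $x_{\ell+1:m}$.
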